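# Optimal bounds on the resonance width distribution for one open channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shchedrin and Zelevinsky proposed to describe the resonance widths of a weakly open chaotic system by the Porter–Thomas law times an elementary function of $\Gamma/D$. They expected this function to enter with the power $\beta/2$, where $\beta$ is the Dyson index. We study how accurate such a product can be for one open channel, at the band centre of a Gaussian ensemble of infinite dimension with any $\beta>0$. We prove that a modified product gives the fraction of resonances broader than $\Gamma$ up to a factor between $1$ and $(\beta/2)!/(\beta/2)^{\beta/2}$. This holds for all widths and all couplings, including the super-radiant transition, and both constants are optimal at every coupling. No product of a Porter–Thomas tail and a coupling-independent factor is exact unless $\beta=2$. For the probability density, no analogous product is accurate within a bounded factor for all widths and couplings.

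## I. Introduction

A chaotic quantum system weakly coupled to one decay channel has resonance widths proportional to squares of Gaussian amplitudes. They obey the chi-square law with $\beta$ degrees of freedom, which we call the Porter–Thomas distribution (PTD) [1] for every $\beta$. As the coupling grows, the intrinsic states interact through the continuum. Their widths are redistributed, and finally a super-radiant state separates from the rest [2].

Motivated by neutron data [3], Shchedrin and Zelevinsky [4] suggested that the beginning of this process is described by multiplying the PTD by

$$
\left(\frac{\sinh\kappa}{\kappa}\right)^{\beta/2},\qquad \kappa=\frac{\pi\Gamma}{2D},\tag{1}
$$

where $D$ is the mean level spacing. They obtained the factor for $\beta=1$ by approximations that include an equidistant spectrum, and conjectured it for the other canonical ensembles.

Exact distributions are known for $\beta=2$ [5] and, as integrals, for $\beta=1$ [6,7]. The review [8] covers all three canonical classes. The work closest to ours is that of Fyodorov and Savin [9]. They found the true weak-coupling factor for $\beta=1$ and identified it with an average of a spectral determinant. They noticed that eq. (1), read with the argument $\pi\Gamma/D$, has a similar asymptotic form for $\beta=1$ and is exact for $\beta=2$, and they regarded the latter agreement as accidental. The idea of multiplying the *integrated* distribution by a correction factor is also theirs. Their approximation was tested numerically and has no error bound.

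For general $\beta$, the joint distribution of the poles [10,11] and its scaling limits in the circular model [12,13] are known. We are not aware of an explicit estimate of the single width distribution that is uniform in width and coupling. Below we prove such an estimate with optimal constants. It shows that the power $\beta/2$ is correct for every $\beta$. We then prove lower bounds on the error of formulas of product type.

## II. Bounds for the width distribution

We consider the effective Hamiltonian

$$
\mathcal H_{mn}=\varepsilon_n\delta_{mn}-\tfrac i2A_mA_n^*,\qquad m,n=1,\dots,N.\tag{2}
$$

The levels have joint density proportional to $\prod_{m<n}|\varepsilon_m-\varepsilon_n|^\beta\exp(-\beta\pi^2\sum\varepsilon_n^2/4ND^2)$. The quantities $|A_n|^2$ are independent of the levels and of each other, and follow the PTD with mean $\Gamma_0$. We set

$$
\alpha=\frac\beta2,\qquad y=\frac{2\pi\Gamma}{D},\qquad \kappa_0=\frac{\pi\Gamma_0}{2D},\qquad T=\frac{4\kappa_0}{(1+\kappa_0)^2}.
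$$

The super-radiant transition is at $T=1$.

Let $N\to\infty$ at fixed $D$ and $\Gamma_0$. We will show that the mean number of poles $E-i\Gamma/2$ in an element $dE\,dy$ tends to $P(y,T)\,dy\,dE/D$, where $P$ is a probability density. Convergence is understood for continuous test functions with compact support in the half-plane $\Gamma>0$. Our main object is the fraction of broad resonances, $\mathcal N(y,T)=\int_y^\infty P(u,T)\,du$.

Factorials of real numbers denote values of Euler's gamma function. Define

$$
C_\beta=\frac{\alpha!}{\alpha^\alpha},\qquad Q(u)=\frac{\alpha}{C_\beta}\int_u^\infty v^{\alpha-1}e^{-\alpha v}dv .
$$

Thus $Q$ is the tail of the PTD with unit mean. We define the ratio $\rho$ by

$$
\mathcal N(y,T)=\rho(y,T)\;Q\!\left(\frac yT\right)\left(\frac{e^y-1}{y}\right)^{\beta/2}.\tag{3}
$$

**(A)** *For all $y>0$ and $0<T\le1$,*

$$
1\le\rho\le C_\beta\quad(0<\beta\le2),\qquad\qquad C_\beta\le\rho\le1\quad(\beta\ge2).\tag{4}
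$$

*Uniformly in $T$, we have $\rho\to1$ as $y\to0$ and $\rho=C_\beta+O(1/y)$ as $y\to\infty$. Hence neither constant can be improved at any coupling. The ratio strictly increases with $T$ if $\beta<2$ and strictly decreases if $\beta>2$.*

The canonical values are $C_1=\sqrt{\pi/2}\approx1.253$, $C_2=1$ and $C_4=1/2$. For $\beta=2$ we recover the exact result [5]. To our knowledge the inequalities are new for all other $\beta$, including $\beta=1$. At fixed $T$, statement (A) also gives the far tail with its constant,

$$
\mathcal N(y,T)\sim\frac{T^{1-\beta/2}}{y}\exp\left[-\frac{\beta(1-T)}{2T}\,y\right],\qquad y\to\infty .\tag{5}
$$

For the density, put $P_0=-\partial_yQ(y/T)$ and $\rho(y,0)=\lim_{T\to0}\rho(y,T)$. The sign $\asymp$ means that the ratio of the two sides lies between positive constants depending only on $\beta$.

**(B)** *For all $\beta>0$, $y>0$ and $0<T\le1$,*

$$
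\frac{P(y,T)}{P_0(y,T)}\left(\frac{e^y-1}{y}\right)^{-\beta/2}\asymp\;1-T+\frac1{1+y}.\tag{6}
$$

*As $T\to0$ at fixed $y$, the left side tends to $\rho(y,0)$. No expression $c(T)\,y^{\nu(T)}e^{-\ell(T)y}\,\Phi(y)$ stays within a bounded factor of $P$ for all $y$ and $T$.*

To compare with eq. (1), use $1/T=1/(4\kappa_0)+1/2+\kappa_0/4$. As $\kappa_0\to0$, the ratio of the width density to the PTD with mean $\Gamma_0$ tends to

$$
\rho(y,0)\left(\frac{\sinh2\kappa}{2\kappa}\right)^{\beta/2}.
$$

With its argument doubled, the conjectured factor is therefore correct within the constants (4).

Finally, one may try to remove $\rho$ by choosing a better product. Let $\Lambda_\beta$ be the infimum of the numbers $\Lambda$ for which some positive functions $\ell(T)$ and $\Phi(y)$ satisfy

$$
\Lambda^{-1}\le\frac{\mathcal N(y,T)}{Q(\ell(T)y)\,\Phi(y)}\le\Lambda\qquad\text{for all }y>0,\ 0<T\le1.\tag{7}
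$$

**(C)** *We have $\Lambda_\beta=1$ if and only if $\beta=2$. Moreover, $\Lambda_\beta^2\le\max(C_\beta,1/C_\beta)$, and $e^{\beta/16}\le\Lambda_\beta\le e^{\beta/4}$ for all sufficiently large $\beta$.*

## III. Scattering matrix and circular ensemble

We choose units with $D=2\pi$, so that $y=\Gamma$, and write $|A_n|^2=4\kappa_0\xi_n$ with $\langle\xi_n\rangle=1$. The secular equation for the conjugate poles $z=E+i\Gamma/2$ is $K(z)=i/\kappa_0$, where

$$
K(z)=\sum_n\xi_n\,k(\varepsilon_n-z),\qquad k(u)=2/u.
$$

These points are the zeros of the scattering matrix

$$
S=\frac{K-i/\kappa_0}{K+i/\kappa_0}=\frac{B-\lambda}{1-\lambda B},\qquad B=\frac{K-i}{K+i},\qquad\lambda=\frac{1-\kappa_0}{1+\kappa_0}.\tag{8}
$$

We put $R=\lambda^2=1-T$.

The calculation is simpler in the circular model. Here $\varepsilon_n=N\theta_n$, where the angles $\theta_n\in(-\pi,\pi]$ have density proportional to $\prod_{m<n}|e^{i\theta_m}-e^{i\theta_n}|^\beta$. We take $k(u)=N^{-1}\cot(u/2N)$ and divide $K$ by $\bar\xi=N^{-1}\sum\xi_n$. With $\zeta=e^{iz/N}$, this gives

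$$
\frac{1+B}{1-B}=\sum_n\frac{\xi_n}{N\bar\xi}\,\frac{e^{i\theta_n}+\zeta}{e^{i\theta_n}-\zeta}.
$$

The weights have the Dirichlet distribution with parameter $\alpha$. By the theorem of Killip and Nenciu [14, Prop. 4.2], the Verblunsky coefficients of this spectral measure, which are also its Schur parameters, are independent. Numbering them in reverse order, we have

$$
B=\zeta c_{N-1},\qquad c_0=a_0,\qquad c_n=\frac{a_n+\zeta c_{n-1}}{1+\bar a_n\zeta c_{n-1}}.\tag{9}
$$

Here $a_0$ is uniform on the unit circle, and for $n\ge1$ the variable $a_n$ has density $(\alpha n/\pi)(1-|a|^2)^{\alpha n-1}$ in the unit disc.

The two models have the same limiting mean density of poles. We check this by a standard truncation, cf. [15], using two known facts:

1. Both level sequences converge locally in distribution to the same process, $\mathrm{Sine}_\beta$ [16–18].
2. The number of levels in an interval of length $u$ deviates from its semicircle (respectively uniform) value with mean square $O(\ln(2+u))$, uniformly in $N$ [19, Theorems 1 and 7].

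For $z$ in a compact subset of the upper half-plane and $|\varepsilon|>L$, split each term of $K$ as

$$
\xi\,[k(\varepsilon-z)-k(\varepsilon)]+(\xi-1)k(\varepsilon)+k(\varepsilon).
$$

In both models $k$ is odd, $k=O(|u|^{-1})$ and $k'=O(|u|^{-2})$. By fact 2, the three sums have mean absolute values $O(L^{-1})$, $O(L^{-1/2})$ and $O(L^{-1}\sqrt{\ln L})$. The second estimate uses independence of the $\xi_n$. The third uses summation by parts and the symmetry of the reference density.

By fact 1, the sums over $|\varepsilon|\le L$ have a common limit, and $\bar\xi\to1$. Thus the two random analytic functions $S$ have the same limit in distribution.

It remains to justify averaging. By the Schwarz lemma, the number of zeros in a compact set is at most a constant times $\ln(1/|S(i)|)$. In the circular model this logarithm has a bounded second moment, because $B$ has a uniform phase and $|B|^2$ has a bounded density, see eq. (12).

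In the Gaussian model, let $d=\min|\varepsilon_n|$ and use $1/|S|\le1+2/|\kappa_0\,\mathrm{Im}K-1|$. The nearest level contributes $2\xi/(1+d^2)$ to $\mathrm{Im}K(i)$. Integration over this $\xi$ bounds the conditional second moment of the logarithm by $O(1+\ln^2(1+d^2))$. Fact 2 gives $\mathrm{Prob}(d>u)=O(u^{-2}\ln u)$ for $2\le u\le N$, so the second moment is bounded on the event $d\le N$. The opposite event contributes $O(N^{-1}\ln N)$ to the mean number of zeros.

Hence the limiting $S$ is almost surely not identically zero, and the numbers of zeros are uniformly integrable. Hurwitz's theorem now gives equality of the limiting mean densities. From here on we use the circular model.

## IV. From reflection coefficient to single width distribution

Relations between the density of poles and reflection at complex energy are known, see [20]. Here one follows from Jensen's formula. As a function of $\zeta$, $S$ is a Blaschke product whose $N$ zeros satisfy $|\zeta_j|^2=e^{-y_j/N}$. Average $\ln|S|^2$ over the circle $|\zeta|^2=x=e^{-y/N}$ and over the ensemble. Since the phase of $B$ is uniform,

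$$
\Big\langle\frac1N\sum_j\min(y_j,y)\Big\rangle=-\big\langle\ln\max(|B|^2,R)\big\rangle.\tag{10}
$$

To find the distribution of $|B|^2$, introduce

$$
X_{n+1}=X_n+a_nY_n,\qquad Y_{n+1}=\sqrt x\,(Y_n+\bar a_nX_n),\qquad (X_0,Y_0)=(1,0).
$$

By induction $|Y_n|<|X_n|$, and the joint distribution is invariant under rotations of $Y_n$. For $0\le r\le1$, the moment $M_n(r)=\langle|X_n+\sqrt r\,Y_n|^{2\alpha}\rangle$ therefore obeys

$$
M_{n+1}(r)=\Big\langle|1+ba_n|^{2\alpha}\,M_n\Big(\Big|\frac{a_n+b}{1+ba_n}\Big|^2\Big)\Big\rangle,\qquad b=\sqrt{xr}.\tag{11}
$$

Denoting the average over $\theta$ by $\oint$, we have $M_1(r)=F(xr)$, where

$$
F(r)=\oint|1+\sqrt r\,e^{i\theta}|^{2\alpha}=\sum_{k\ge0}\binom\alpha k^2r^k .
$$

For $n\ge1$, the density of $|c_n|^2$ is exactly

$$
p_n(r)=\frac{\alpha n(1-x)^{\alpha+1}M_n(r)}{(1-xr)^{\alpha+2}}\left[1-\frac{(1-x)r}{1-xr}\right]^{\alpha n-1}.\tag{12}
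$$

Indeed, for $|b|<1$ the variable $c=(a_n+b)/(1+\bar ba_n)$ has density

$$
\frac{\alpha n}{\pi}\,\frac{(1-|b|^2)^{\alpha n+1}(1-|c|^2)^{\alpha n-1}}{|1-\bar bc|^{2\alpha n+2}},
$$

and $1+\bar ba_n=(1-|b|^2)/(1-\bar bc)$. Conjugating the denominator in eq. (9) does not change the modulus. With $G_n(u)=\oint|1-\sqrt u\,e^{i\theta}|^{-2\alpha n-2}$, eqs. (9) and (11) become, for $n\ge2$,

$$
\begin{aligned}
p_n(r)&=\alpha n(1-r)^{\alpha n-1}\int_0^1(1-xs)^{\alpha n+1}G_n(xrs)\,p_{n-1}(s)\,ds,\\
M_n(r)&=\alpha(n-1)(1-xr)^{\alpha(n+1)+1}\int_0^1(1-s)^{\alpha(n-1)-1}G_n(xrs)\,M_{n-1}(s)\,ds .
\end{aligned}
$$

These prove eq. (12) by induction. The case $n=1$ is Euler's hypergeometric identity $G_1(u)=(1-u)^{-2\alpha-1}F(u)$.

Next we need the size of $M_n$. The average in eq. (11) takes $F$ into $\langle|1+a_n|^{2\alpha}\rangle F(b^2)$. To see this, write the result as the average of $|(1+a')+be^{i\theta}(1+\bar a')|^{2\alpha}$, where $a'=a_ne^{i\theta}$ is independent of $\theta$. Gauss's summation formula gives

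$$
\langle|1+a_j|^{2\alpha}\rangle=\frac{(\alpha j)!\,(\alpha j+2\alpha)!}{[(\alpha j+\alpha)!]^2},\qquad 
Z_n\equiv\prod_{j=0}^{n-1}\langle|1+a_j|^{2\alpha}\rangle=\frac{(\alpha n+\alpha)!}{\alpha!\,(\alpha n)!}\sim\frac{n^\alpha}{C_\beta}.
$$

Since $\mathrm{Re}[u/(1+u)]\le1/2$ in the unit disc, we have $rF'\le\alpha F/2$. It follows that $x^{\alpha/2}F(r)\le F(xr)\le F(r)$, and induction yields

$$
x^{\alpha n/2}\le\frac{F(1)\,M_n(r)}{Z_nF(r)}\le1.\tag{13}
$$

Now take the diffusion limit, as in [16]: $x=e^{-\epsilon}$, $\epsilon\to0$, $n\epsilon\to y$. Put $u=Y_n/X_n$, $s=|u|^2$ and $m_k^{(n)}=\epsilon^\alpha\langle|X_n|^{2\alpha}s^k\rangle$. One step replaces $|X_n|^{2\alpha}s^k$ by $x^k|X_n|^{2\alpha}|g(a_n)|^2$, where

$$
g(a)=(1+ua)^{\alpha-k}(\bar u+a)^k .
$$

This function is analytic in the disc and bounded by $2^\alpha$. Its Taylor expansion gives, uniformly in $u$,

$$
\langle|g(a_n)|^2\rangle=s^k+\frac{|g'(0)|^2}{\alpha n+1}+O(n^{-2}),\qquad |g'(0)|^2=s^{k-1}[k+(\alpha-k)s]^2\le4^\alpha .
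$$

By eq. (13), each $m_k^{(n)}$ is bounded and has increments $O(\epsilon)$ on compact intervals of $y>0$. Along a subsequence, all of them converge locally uniformly to functions $m_0\ge m_1\ge\dots\ge0$ with

$$
\alpha y\,(m_k'+km_k)=d_k\equiv k^2m_{k-1}+2k(\alpha-k)m_k+(\alpha-k)^2m_{k+1}.\tag{14}
$$

The expression for $|g'(0)|^2$ shows that

$$
0\le d_k\le4^\alpha m_0,\qquad d_0=\alpha^2m_1,\qquad d_1\ge\min(1,\alpha^2)\,m_0.\tag{15}
$$

Along the same subsequence, $\epsilon^\alpha M_n$ converges uniformly in $r$ to $M(y,r)=\sum_k\binom\alpha k^2m_k(y)r^k$. Since $\binom\alpha k^2=O(k^{-2-2\alpha})$, this function is continuously differentiable up to $r=1$. With subscripts $y$ and $r$ denoting derivatives, eqs. (14) and (13) become

$$
y(M_y+rM_r)=\mathcal LM\equiv\frac{(1-r)^2}{\alpha}(rM_r)_r+2r(1-r)M_r+\alpha rM,\tag{16}
$$

$$
e^{-\alpha y/2}\le\frac{C_\beta F(1)\,M(y,r)}{y^\alpha F(r)}\le1.\tag{17}
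$$

At $r=1$, eq. (16) holds with $\mathcal LM=\alpha M$, because $(1-r)^2M_{rr}\to0$.

This equation has a *comparison principle*. Let $U$ and $V$ be positive, continuously differentiable for $y>0$, $0\le r\le1$, and smooth in $r<1$. Suppose that $U$ satisfies eq. (16) with the sign $\le$ and $V$ with the sign $\ge$. If $W=U/V$ extends continuously to $y=0$ with values at most $1$, then $U\le V$ everywhere. Indeed,

$$
y(W_y+rW_r)\le\frac{(1-r)^2}{\alpha}\Big[(rW_r)_r+2r\frac{V_r}VW_r\Big]+2r(1-r)W_r,
$$

where the right side is read as zero at $r=1$. If $W-\delta y$, with $\delta>0$, had its maximum over $[0,y_1]\times[0,1]$ at some $y>0$, then $W_y\ge\delta$ there. But at a maximum in $r$, whether interior or at either end, the inequality gives $W_y\le0$. Letting $\delta\to0$ proves the principle.

In particular, eqs. (16) and (17) determine $M$ uniquely, so $\epsilon^\alpha M_n$ converges without passing to a subsequence.

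The last factor of eq. (12) is at most $\exp[-(\alpha n-1)(1-x)r/(1-xr)]$ for large $n$. The densities $p_n$ are therefore uniformly bounded at fixed $y$. They converge to the probability density

$$
p=-w_rh,\qquad w=e^{-\alpha yr/(1-r)},\qquad h=(1-r)^{-\alpha}M .
$$

Direct substitution turns eq. (16) into $p_y=(rwh_r)_r$.

The concave functions (10) thus converge to $-\int_0^1\ln\max(r,R)\,p\,dr$. This limit is differentiable in $y$, so their derivatives, which are the mean fractions of widths above $y$, also converge. Integration by parts gives

$$
\mathcal N(y,T)=\int_R^1wh_r\,dr=\int_R^1p\,dr-(wh)\big|_{r=R}.\tag{18}
$$

Setting $R=0$, and differentiating in $y$ for general $R$, we obtain

$$
\mathcal N(y,1)=1-m_0(y),\qquad P(y,T)=T^{-\alpha}e^{-\alpha yR/T}\,(M_y+rM_r)\big|_{r=R}.\tag{19}
$$

## V. Comparison with the unitary class

We now prove (A). Monotonicity in the coupling reduces it to the two limits $T\to0$ and $T=1$.

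Put $J=M+(1-r)M_r/\alpha$. The substitution $r=1-1/v$ in eq. (18) gives

$$
\rho(y,T)=\frac{C_\beta\,\bar J(y,T)}{(1-e^{-y})^\alpha},\qquad 
\bar J=\frac{\int_{1/T}^\infty v^{\alpha-1}e^{-\alpha yv}J(y,1-1/v)\,dv}{\int_{1/T}^\infty v^{\alpha-1}e^{-\alpha yv}\,dv}.\tag{20}
$$

By eqs. (14), (15) and (17),

$$
m_1(y)=\int_0^ye^{u-y}\,\frac{d_1(u)}{\alpha u}\,du>0.\tag{21}
$$

The derivative $\alpha J_r=(\alpha-1)M_r+(1-r)M_{rr}$ is therefore positive for $\alpha>1$. For $\alpha<1$ it is negative, as is seen from

$$
\alpha J_r=\sum_{k\ge1}k(k-\alpha)\binom\alpha k^2\Big[\frac{k-\alpha}{k+1}\,m_{k+1}-m_k\Big]r^{k-1}.
$$

This proves the strict monotonicity of $\rho$ in $T$. It also shows that $\bar J(y,1)\le J(y,0)$ for $\alpha\le1$, with the opposite inequality for $\alpha\ge1$.

Consider first weak coupling, where $\bar J\to M(y,1)$. The solution of eq. (16) for $\alpha=1$ is

$$
\phi=\phi_0+r\phi_1=y\int_0^1(1-u+ru)\,e^{-yu}du .
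$$

Its coefficients are positive and satisfy $y\phi_0'=\phi_1$ and $y(\phi_1'+\phi_1)=\phi_0$. For arbitrary $\alpha$, its power obeys

$$
\big[\mathcal L-y(\partial_y+r\partial_r)\big]\phi^\alpha=(1-\alpha)(1-r)^2\phi_0\phi_1\phi^{\alpha-2}.\tag{22}
$$

The right side has a definite sign. This is the origin of the power $\beta/2$ in eq. (3).

By eq. (17), as $y\to0$,

$$
\frac{C_\beta M}{\phi^\alpha}\to\frac{2^\alpha}{F(1)}\,\frac{F(r)}{(1+r)^\alpha}=\frac{2^\alpha}{F(1)}\oint(1+\tau\cos\theta)^\alpha,\qquad\tau=\frac{2\sqrt r}{1+r}.
$$

The last expression equals $1$ at $\tau=1$. It is even in $\tau$, concave for $\alpha\le1$ and convex for $\alpha\ge1$. Hence it is at least $1$ in the first case and at most $1$ in the second. The comparison principle carries these inequalities to all $y$. Since $\phi(y,1)=1-e^{-y}$, we conclude that

$$
\rho(y,0)\ge1\quad(\alpha\le1),\qquad\qquad\rho(y,0)\le1\quad(\alpha\ge1).\tag{23}
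$$

Now let $T=1$, and take $\alpha\le1$. Let $t$ be an exponential random variable with mean $1/(\alpha y)$, and set $\omega(y)=\langle(1+t)^{\alpha-1}\rangle$. We must compare

$$
\sigma=y\,\mathcal N(y,1)=\omega\bar J(y,1)\qquad\text{with}\qquad\sigma_*=\omega\,(1-e^{-y})^\alpha ,
$$

since $\rho(y,1)=C_\beta\sigma/\sigma_*$. Equations (19) and (14) give

$$
\sigma'=1-m_0-\alpha m_1=1-J(y,0)\le1-\sigma/\omega.\tag{24}
$$

For $\sigma_*$, put $q=1/(e^y-1)$. By concavity,

$$
(1+q)^\alpha-1\le\alpha q(1+t)^{\alpha-1}+\psi(t),\qquad\psi(t)=(1+t)^\alpha-1-\alpha t(1+t)^{\alpha-1}.
$$

Since $\psi(0)=0$, integration by parts gives

$$
\langle\psi\rangle=\frac{\langle\psi'\rangle}{\alpha y}=\frac{1-\alpha}{y}\big\langle t(1+t)^{\alpha-2}\big\rangle=\omega' .
$$

Averaging the concavity inequality, we find

$$
\sigma_*'=(1+q)^{-\alpha}(\omega'+\alpha q\omega)\ge1-(1+q)^{-\alpha}=1-\sigma_*/\omega.\tag{25}
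$$

The difference $\sigma-\sigma_*$ vanishes as $y\to0$. By eqs. (24) and (25), it decreases wherever it is positive. Hence $\sigma\le\sigma_*$, that is, $\rho(y,1)\le C_\beta$. For $\alpha\ge1$ both inequalities are reversed, and $\rho(y,1)\ge C_\beta$. Together with eq. (23) and monotonicity in $T$, this proves eq. (4).

It remains to find the limits. As $y\to0$, eqs. (17) and (19) show that $\rho(y,0)$ and $\rho(y,1)$ tend to $1$, and all other values lie between them.

As $y\to\infty$, eq. (4) gives $1-m_0=\mathcal N(y,1)=O(1/y)$, and eq. (21) gives $m_1=O(1/y)$. Because $m_k\le m_1$ for $k\ge1$, we have $J=m_0+O(m_1)=1+O(1/y)$ uniformly in $r$. Equation (20) then yields $\rho=C_\beta+O(1/y)$.

This completes (A) and shows that $P$ is normalized. Equation (5) follows from $Q(u)\sim u^{\alpha-1}e^{-\alpha u}/C_\beta$.

## VI. Limits of the product form

By eqs. (19) and (14), the left side of eq. (6) equals

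$$
\frac{C_\beta\,y\,(M_y+rM_r)|_{r=R}}{\alpha(1-e^{-y})^\alpha}=\frac{C_\beta}{\alpha^2(1-e^{-y})^\alpha}\sum_k\binom\alpha k^2d_kR^k .
$$

As $R\to1$, this tends to $\rho(y,0)$ by eq. (16). By eq. (15), the sum is $\asymp m_1+Rm_0$. Equation (17) and the limit $m_0\to1$ give $m_0\asymp(1-e^{-y})^\alpha$. Equation (21) then gives $m_1\asymp m_0/(1+y)$, which proves eq. (6).

In particular,

$$
P(y,\tfrac12)/P(y,1)\asymp(1+y)\,e^{-\alpha y}.
$$

A product formula for the density would make this ratio comparable to $y^ae^{-by}$. Small $y$ forces $a=0$, and then no $b$ fits large $y$. This completes (B).

For (C), the upper bounds follow from eq. (4), after multiplying the product in eq. (3) by $\sqrt{C_\beta}$, and from $\alpha!\ge(\alpha/e)^\alpha$.

For the lower bounds, suppose that eq. (7) holds and write $\ell_1=\ell(1)$. Comparing the tails (5) at couplings $T$ and $1$ forces

$$
\ell(T)=\ell_1-1+1/T .
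$$

Divide the ratio (7) at coupling $1$ by the same ratio at coupling $T$, so that $\Phi$ cancels, and let $T\to0$. We find that

$$
\Xi(y)=\frac{\rho(y,1)}{\rho(y,0)}\,\frac{Q(y)}{Q(\ell_1y)}\,e^{-\alpha(\ell_1-1)y}\tag{26}
$$

lies between $\Lambda^{-2}$ and $\Lambda^2$. Its limit at infinity is $\ell_1^{1-\alpha}$.

If $\alpha\ne1$ and $\Lambda$ could approach $1$, then $\ell_1$ would approach $1$. Equation (26) would give $\rho(y,1)=\rho(y,0)$, contrary to strict monotonicity. Hence $\Lambda_\beta>1$.

Finally, eq. (17) implies $\rho(y,0)[(e^y-1)/y]^\alpha\ge e^{\alpha y/2}$. Using this and $\mathcal N\le1$ in eq. (26) at $y=1/\ell_1$, together with the limit at infinity, we obtain

$$
\Lambda^2\ge\max\Big\{\ell_1^{1-\alpha},\;Q(1)\,e^{\alpha[1-1/(2\ell_1)]}\Big\}.
$$

For $\alpha>1$, the first term is at least $(4/3)^{\alpha-1}$ if $\ell_1\le3/4$. Otherwise the second is at least $Q(1)e^{\alpha/3}$. By the central limit theorem $Q(1)\to1/2$, so in both cases $\Lambda^2\ge e^{\alpha/4}$ for large $\alpha$. This proves (C).

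## VII. Conclusion

For a single channel, the product form proposed in [4] extends to every Dyson index and through the super-radiant transition. It must be applied to the integrated distribution, with the scale of the PTD set by the transmission coefficient and the correction factor of eq. (3). Its error then ranges exactly between $1$ and $C_\beta$, at most about 25% in the orthogonal class.

Other choices of the scale and of the correction factor cannot remove the error unless $\beta=2$, and for the density they cannot even keep it bounded. We have not determined the exact value of $\Lambda_\beta$ for $\beta\neq2$ or the best constants in eq. (6), and we have not treated several open channels.
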